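# Low-Frequency GCov Test: Three Transformations and $p$ Lags Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Generalized Covariance (GCov) estimator and specification test rest on finitely many nonlinear autocovariances of residuals. Identification from these conditions is usually assumed, or sought by letting the number of transformations grow. We prove that three bounded transformations are enough. For every non-Gaussian law, two linear forms in i.i.d. errors are independent if and only if their cosine, sine and sinc transforms at one sufficiently low frequency are uncorrelated. As a consequence, $p$ lags globally identify a mixed causal-noncausal autoregression of order $p$ whenever the errors have a moment of some positive order. The admissible frequencies depend on the error law, but a slowly decreasing frequency removes the need to know it. This gives a consistent estimator, confidence sets with asymptotically exact coverage, and a consistent test with a fixed $\chi^2$ critical value. The results extend to vector autoregressions with independent leptokurtic shocks or infinitely divisible errors. We also show that the usual reduction of the degrees of freedom can fail under an infinite mean, even with bounded transformations.

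## 1 Introduction

Mixed causal-noncausal autoregressions describe bubbles and spikes by a two-sided linear filter of i.i.d. errors. Ordinary autocovariances cannot tell their leads from their lags, so estimation and diagnostics must exploit the non-Gaussianity of the errors. The GCov method [Gourieroux and Jasiak (2017), (2023)] applies $K$ transformations to the residuals and minimizes a portmanteau statistic in their autocovariances at lags $1,\dots,H$. The minimum serves as a specification test.

The method requires that these $K^2H$ conditions reject every false parameter value. Gourieroux and Jasiak (2023) assume this, and Manafi Neyazi (2026) notes that uninformative transformations can let a false model pass. Jasiak and Manafi Neyazi (2023, Section 5) make the difficulty explicit by separating three hypotheses: zero autocovariances of the chosen transformations, pairwise independence, and i.i.d. errors. To move from the first to the second they let $K$ tend to infinity, which calls for regularization and a normal approximation.

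This paper shows that, in univariate linear models, the gap closes at $K=3$. The transformations are

$$\cos(\omega u),\qquad \sin(\omega u),\qquad \operatorname{sinc}(\omega u)=\frac{\sin(\omega u)}{\omega u}.$$

The main result is a lower bound on the covariances of these transforms of two linear forms. It holds for every non-Gaussian error law and is uniform in the coefficients. It requires no density, no nonzero cumulant of a given order and no regularity of the tails. It implies that, for all small $\omega$, the nine autocovariances at lag $h$ vanish exactly when the residuals are independent at that lag.

We deduce global identification with $H=p$, and a test that detects every wrong allocation of leads and lags. We also derive the null limit of the minimized statistic in two regimes. It is the usual $\chi^2$ law under a finite variance and a coprimeness condition. It is a strictly larger mixture in the noncausal AR(1) model with symmetric stable errors of index below one.

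The uniqueness theorems for non-Gaussian linear processes [Cheng (1992), Chan, Ho and Tong (2006), Gourieroux and Zakoian (2015)] start from the law of the process and do not supply a finite set of transformations. Velasco and Lobato (2018) use spectra up to order four, and need a nonzero third or fourth cumulant. The closest method is that of Velasco (2022), who identifies noncausal ARMA models from residual characteristic functions, with a continuum of frequencies and an increasing number of lags. The distance covariance test of Wan and Davis (2022) also integrates over frequencies, and its limit is not pivotal. In the approach of Bierens (1990), a generic exponential weight detects a given alternative, but the exceptional weights depend on that alternative. Here one frequency serves all parameter values at once.

The inequality is a finite, quantitative form of the Darmois-Skitovich theorem, whose classical proof also takes finite differences of log characteristic functions [Kagan, Linnik and Rao (1973)]. The use of small frequencies to reach the first non-Gaussian moment goes back to Linnik [see Linnik and Ostrovskii (1977)]. Goyal, Vempala and Xiao (2014) exploit it in independent component analysis under moment bounds, and Jasiak and Manafi Neyazi (2023) recommend exponential weights with small exponents. For infinitely divisible errors, our argument is the known one based on codifferences [Samorodnitsky and Taqqu (1994), Rosiński and Żak (1996)]. The new part is the sign-definite bound for arbitrary laws, including those with irregular heavy tails.

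We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\langle x\rangle=\min(|x|,1)$. The last function is subadditive and is at most $|x|^\delta$ for $0<\delta\le1$. The positive constants $c$ and $C$ may change between occurrences.

Section 2 states the inequality, Section 3 derives identification, and Section 4 studies the estimator and the test. Section 5 concludes. Appendices A and B contain the longer proofs.

## 2 Nonlinear Covariances of Linear Forms

### 2.1 The Error Distributions

Constants are counted as Gaussian throughout.

**Assumption 1:** The errors $u_j\in\mathbb R^m$ are i.i.d. copies of $u$, and one of the following holds.

(a) $m=1$ and $u$ is not Gaussian.

(b) $u=B\varepsilon$, where $B$ is invertible and the components of $\varepsilon$ are independent. Each component has kurtosis above 3 or an infinite fourth moment.

(c) $u$ is infinitely divisible, and $b'u$ is not Gaussian for any $b\ne0$.

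Case (a) is the main one. Case (b) concerns structural VAR models with fat-tailed shocks. Case (c) allows dependent components, and includes the nonsingular multivariate Student and Laplace laws and the non-Gaussian stable laws.

### 2.2 The Main Inequality

Consider the linear forms $X=\sum_j b_j'u_j$ and $\tilde X=\sum_j\tilde b_j'u_j$, and set

$$\Delta=\max\big\{|Cov(g(X),\tilde g(\tilde X))|:\ g,\tilde g\in\{\cos,\sin,\operatorname{sinc}\}\big\}.$$

The frequency is absorbed in the coefficients, and a low frequency corresponds to the condition

$$\sum_j E\big\langle |b_j|\,|u|\big\rangle+\sum_jE\big\langle|\tilde b_j|\,|u|\big\rangle\le\eta.\tag{2.1}$$

Under (2.1), both series converge absolutely with probability one.

**Proposition 1:** Under Assumption 1, there exist $\eta,c>0$, an integer $n\ge2$, and a finite measure $\mu$ whose support is bounded and spans $\mathbb R^m$, all depending only on the law of $u$, such that (2.1) implies

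$$\Delta\ \ge\ c\sum_j\int|b_j'v|^n\,|\tilde b_j'v|^n\,\mu(dv).\tag{2.2}$$

In case (a), this reads $\Delta\ge c\sum_j|b_j\tilde b_j|^n$. In all cases, under (2.1), $\Delta=0$ if and only if $X$ and $\tilde X$ are independent.

*Proof:* See Appendix A.

The proof builds a function of the nine covariances to which every shared error contributes with the same sign, so that no cancellation can occur. With a finite fourth moment, this function is the defect in the parallelogram law for $\log|Ee^{ixu}|$. With heavier tails, it is a covariance of sinc transforms corrected by sines.

## 3 Identification of Causal-Noncausal Models

### 3.1 The Models

We consider residuals $u_t(\theta)=\Pi_\theta(L)Y_t$, with $\theta$ in a compact set $\Theta$, for two types of model.

**Example 1: MAR(r,s) Model.** Here $m=1$, $p=r+s$ and $\Pi_\theta(z)=\Phi(z)\Psi(z^{-1})$. The polynomials $\Phi$ and $\Psi$ have degrees at most $r$ and $s$, equal one at the origin, and have no zeros in $|z|\le1$.

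**Example 2: Mixed VAR(p) Model.** Here $\Pi_\theta(z)=I-\Phi_1z-\dots-\Phi_pz^p$, and $\det\Pi_\theta$ has no zeros on the unit circle.

In both examples, $\theta$ lists the autoregressive coefficients. The data need not satisfy the fitted model.

**Assumption 2:** $Y_t=\sum_{j\in\mathbb Z}C_ju_{t-j}$, where $\|C_j\|$ decays geometrically in $|j|$ and $E|u|^\delta<\infty$ for some $\delta\in(0,1]$.

Then $u_t(\theta)=\sum_jA_j(\theta)u_{t-j}$, with coefficients that are continuous in $\theta$ and decay geometrically, uniformly on $\Theta$. Let $a(x)$ stack $\cos x_k$, $\sin x_k$ and $\operatorname{sinc}x_k$ for $k=1,\dots,m$, so that $K=3m$. Define

$$\Gamma(h;\theta)=Cov\big[a(\omega u_t(\theta)),\,a(\omega u_{t-h}(\theta))\big],$$

$$\Xi_h(\theta)=\sum_j\int|A_j(\theta)v|^n\,|A_{j+h}(\theta)v|^n\mu(dv),\qquad \Xi(\theta)=\sum_{h=1}^H\Xi_h(\theta).$$

The function $\Xi$ is continuous and does not depend on $\omega$.

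### 3.2 Global Identification

**Proposition 2:** Under Assumptions 1 and 2, there exist $\omega_0\in(0,1]$ and $c>0$ such that the following hold for all $0<\omega\le\omega_0$ and all $\theta\in\Theta$.

i) For each $h\ge1$,

$$\|\Gamma(h;\theta)\|\ge c\,\omega^{2n}\,\Xi_h(\theta),\tag{3.1}$$

and $\Gamma(h;\theta)=0$ if and only if $u_t(\theta)$ and $u_{t-h}(\theta)$ are independent.

ii) Suppose that $\Pi_0(L)Y_t=u_t$, where $\Pi_0$ is of the same type as the fitted model and has order $p_0$, with any allocation of leads and lags. If $H\ge m\max(p,p_0)$, then

$$\Gamma(1;\theta)=\dots=\Gamma(H;\theta)=0\iff\Xi(\theta)=0\iff\Pi_\theta=\Pi_0 .$$

*Proof:* i) Let $X$ be a coordinate of $\omega u_t(\theta)$ and $\tilde X$ a coordinate of $\omega u_{t-h}(\theta)$. The left side of (2.1) is at most $2\omega^\delta E|u|^\delta\sum_j\|A_j(\theta)\|^\delta\le C\omega^\delta$. Proposition 1 therefore applies for small $\omega$, and summing (2.2) over pairs of coordinates gives (3.1).

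If $\Gamma(h;\theta)=0$, all these pairs are independent. In cases (a) and (b), no scalar shock then enters both residual vectors. In case (c), the two vectors are jointly infinitely divisible, with no simultaneous jumps and uncorrelated Gaussian parts. In each case they are independent. The converse is immediate.

ii) In view of (3.1), it suffices to show that $\Xi(\theta)=0$ implies $\Pi_\theta=\Pi_0$. If $\Xi(\theta)=0$, then for $\mu$-almost every $v\neq0$ the nonzero coefficients of

$$\psi(z)=\sum_jA_j(\theta)v\,z^j=\Pi_\theta(z)\Pi_0(z)^{-1}v$$

are more than $H$ places apart.

Call the difference between the extreme exponents of a Laurent polynomial its width. Both $\det\Pi_0$ and $\psi\det\Pi_0$ are Laurent polynomials of width at most $H$. The terms $A_j(\theta)v\,z^j\det\Pi_0(z)$ thus occupy disjoint sets of exponents. Two nonzero terms would make $\psi\det\Pi_0$ wider than $H$. Hence $\psi$ is a monomial.

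In Example 1, comparing the zeros in $|z|>1$ and in $0<|z|<1$ gives $\Phi=\Phi_0$ and $\Psi=\Psi_0$. In Example 2, the rational function $\psi$ equals $v$ at $z=0$, so $\psi\equiv v$. Such vectors $v$ span $\mathbb R^m$, and $\Pi_\theta=\Pi_0$ follows. QED

The arguments in part i) apply to any number of dates, which gives the next statement.

**Corollary 1:** For $0<\omega\le\omega_0$, the residuals are i.i.d. if and only if $\Gamma(h;\theta)=0$ for all $h\ge1$. Thus the null hypotheses distinguished by Jasiak and Manafi Neyazi (2023, Section 5.1) coincide on the linear processes considered here.

**Remark 1:** The value $H=p$ cannot be lowered in general in Example 1. If $Y_t=u_t$, the false residuals $u_t-\phi u_{t-p}$ are pairwise independent at all lags below $p$.

**Remark 2:** In case (c), suppose that the Lévy measure gives no mass to any hyperplane that misses the origin. Then (A.1) and (A.3) show that $\Gamma(h;\theta)=0$ implies $\Xi_h(\theta)=0$ for every $\omega>0$. So any frequency identifies a MAR model with Student, Laplace or non-Gaussian stable errors.

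## 4 The Low-Frequency GCov Test

Let $x_t=a(\omega u_t(\theta))$ for $t=1,\dots,T$, and $\hat\Gamma(h;\theta)=T^{-1}\sum_{t>h}(x_t-\bar x)(x_{t-h}-\bar x)'$. For a fixed $H$, the GCov objective and test statistic are

$$\xi_T(\theta)=T\sum_{h=1}^HTr\big[\hat\Gamma(h;\theta)\hat\Gamma(0;\theta)^{+}\hat\Gamma(h;\theta)'\hat\Gamma(0;\theta)^{+}\big],\qquad\hat\xi_T=\inf_\Theta\xi_T,$$

where $+$ denotes the Moore-Penrose inverse. The estimator $\hat\theta_T$ is any point with $\xi_T(\hat\theta_T)\le\hat\xi_T+1/T$.

**Assumption 3:** i) Either $\omega$ is fixed and sufficiently small, or $\omega=\omega_T\to0$ with $\log(1/\omega_T)=o(\log T)$.

ii) No nonzero polynomial of degree at most four vanishes almost surely at $u$.

The choice $\omega_T=1/\log T$ satisfies i) whatever the error law. Condition ii) holds if $u$ has a density, or if it is scalar and takes at least five values.

### 4.1 Asymptotic Size and Power

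**Proposition 3:** Let Assumptions 1 to 3 hold.

i) If $u_t(\theta_0)=u_t$, then $\xi_T(\theta_0)\stackrel d\to\chi^2(K^2H)$.

ii) If $\Xi>0$ on a compact set $\Theta_1\subset\Theta$, then $\inf_{\Theta_1}\xi_T\ge cT\omega^{4n}=T^{1-o(1)}$ with probability tending to one.

*Proof:* See Appendices B.1 and B.2.

**Corollary 2:** Let Assumptions 1 to 3 hold and $H\ge mp$. Consider the test that rejects when $\hat\xi_T>\chi^2_{1-\alpha}(K^2H)$.

i) Under correct specification, $\hat\theta_T\stackrel p\to\theta_0$ and the asymptotic rejection probability is at most $\alpha$. The set $\{\theta:\xi_T(\theta)\le\chi^2_{1-\alpha}(K^2H)\}$ has asymptotic coverage $1-\alpha$ and shrinks to $\theta_0$ in probability.

ii) The power tends to one against every model of the same type, of order $p_0\le H/m$, that lies outside the fitted family.

iii) In cases (a) and (b), the power tends to one against every process in Assumption 2 for which no $\theta\in\Theta$ makes the residuals pairwise independent at lags $1,\dots,H$.

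*Proof:* Under correct specification, $\hat\xi_T\le\xi_T(\theta_0)$. By Proposition 2, $\Xi>0$ outside each open neighborhood of $\theta_0$, so Proposition 3 gives i). In ii) and iii), $\Xi>0$ on all of $\Theta$. QED

By iii), three transformations detect every fixed linear alternative that an infinite set of transformations could reveal at the same lags. In the univariate case, Assumption 3 ii) is needed only for the exact coverage and not for the other conclusions of Corollary 2 (see Appendix B.2).

### 4.2 Degrees of Freedom

The test of Corollary 2 does not subtract $\dim\theta$ from the degrees of freedom, and can be conservative. The next result shows that the subtraction is justified for some error laws but not for all.

**Proposition 4:** Let Assumptions 1 to 3 hold in a correctly specified MAR(r,s) model, with $\theta_0$ interior to $\Theta$ and $H\ge p$.

i) If $Eu^2<\infty$, and $\Phi_0,\Psi_0$ have exact degrees $r,s$ and no common zero, then

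$$\hat\xi_T\stackrel d\to\chi^2(9H-p),\qquad|\hat\theta_T-\theta_0|=O_p(\omega^{-2}T^{-1/2}).$$

ii) If the model is MAR(0,1) and $Ee^{ixu}=e^{-|x|^\beta}$ with $0<\beta<1$, then $\hat\xi_T$ converges in distribution to the equal-weight mixture of $\chi^2(9H-1)$ and $\chi^2(9H)$. Moreover, $|\hat\theta_T-\theta_0|=O_p(\omega^{-1}T^{-1/(2\beta)})$.

*Proof:* See Appendix B.3.

Part i) recovers the limit of Gourieroux and Jasiak (2023) from primitive conditions. In part ii), the critical value with $9H-1$ degrees of freedom over-rejects, because $\Gamma(h;\theta)$ has a cusp at $\theta_0$. Giving the transformed errors finite moments is therefore not enough for the standard calibration. For MAR(0,1), $9H$ is the smallest integer number of degrees of freedom that is valid for all the laws considered.

## 5 Conclusion

For univariate causal-noncausal autoregressions, non-Gaussianity and a fractional moment suffice for identification from $9p$ bounded autocovariance conditions at a low frequency. The GCov estimator and test are then consistent with a fixed number of transformations and lags.

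The results have three limits. The threshold $\omega_0$ and the exponent $n$ depend on the error law, so the asymptotics are not uniform over laws, and we have not studied the choice of $\omega$ in finite samples. The multivariate results cover cases (b) and (c) rather than all non-Gaussian vectors. Finally, consistency is established against linear alternatives only.

## Appendix A: Proof of Proposition 1

Covariances of complex variables are taken without conjugation. Condition (2.1) gives $E\langle X\rangle\le\eta$. Hence $|Ee^{i\lambda X}-1|\le2\eta$ for $|\lambda|\le1$, and likewise for $\tilde X$. It also gives $\Delta\le C\eta$. Since $u$ is not identically zero, $\sup_j(|b_j|+|\tilde b_j|)\to0$ as $\eta\to0$.

In case (a), let $\mu$ be the unit mass at 1. In case (b), let it be the sum of the unit masses at the columns of $B$. In both cases, the right side of (2.2) vanishes only if no scalar shock enters both forms, so the last assertion of Proposition 1 follows from (2.2). Case (c) is treated in A.3.

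### A.1 The Parallelogram Defect

Put $\ell(b)=\log|Ee^{ib'u}|^2$ and

$$D(b,\tilde b)=\ell(b+\tilde b)+\ell(b-\tilde b)-2\ell(b)-2\ell(\tilde b).$$

Independence of the errors gives

$$\sum_jD(b_j,\tilde b_j)=2\log\frac{|Ee^{i(X+\tilde X)}|\,|Ee^{i(X-\tilde X)}|}{|Ee^{iX}|^2\,|Ee^{i\tilde X}|^2}.\tag{A.1}$$

Since $|Ee^{i(X\pm\tilde X)}-Ee^{iX}Ee^{\pm i\tilde X}|\le4\Delta$, we obtain for small $\eta$

$$\Big|\sum_jD(b_j,\tilde b_j)\Big|\le C\Delta.\tag{A.2}$$

### A.2 Scalar Errors with a Finite Fourth Moment

**Lemma A1:** If $u$ is scalar and non-Gaussian with $Eu^4<\infty$, there exist an integer $n\ge2$ and a sign $\varsigma$ such that $\varsigma\ell^{(4)}(x)\ge cx^{2n-4}$ near zero.

*Proof:* Let $U$ be the difference of two independent copies of $u$, so that $e^{\ell(x)}=E\cos xU$. Let $N$ be centered normal with the same variance, and $f(x)=E\cos xN$. By Cramér's decomposition theorem, $U$ is not Gaussian. The normal law is determined by its moments, so there is a smallest $n\ge2$ with $EU^{2n}\ne EN^{2n}$, where $EU^{2n}$ may be infinite. If $n=2$, then $\ell^{(4)}(0)\neq0$ and the claim follows by continuity.

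Let $n\ge3$ and $k=e^\ell-f$. This function is of class $C^{2n-2}$, and its derivatives up to that order vanish at zero. Hence $k^{(i)}(x)=o(|x|^{2n-2-i})$ for $i\le 2n-2$. Moreover,

$$(-1)^nk^{(2n-2)}(x)=E\,U^{2n-2}(1-\cos xU)-E\,N^{2n-2}(1-\cos xN).$$

Divided by $x^2$, the right side tends to $(EU^{2n}-EN^{2n})/2\ne0$. This follows by dominated convergence, or by Fatou's lemma when the moment is infinite. Thus $\varsigma k^{(2n-2)}(x)\ge cx^2$ near zero for some sign $\varsigma$. Integrating $2n-6$ times gives $\varsigma k^{(4)}(x)\ge cx^{2n-4}$.

Now $\ell=\log f+\log(1+k/f)$, and $\log f$ is quadratic. Since $(1/f)'=O(x)$, Leibniz's rule gives $(k/f)^{(4)}=k^{(4)}/f+o(x^{2n-4})$. The other terms in the fourth derivative of $\log(1+k/f)$ contain at least two derivatives of $k/f$, with orders summing to four. They are $o(x^{4n-8})$. Therefore $\ell^{(4)}=(1+o(1))k^{(4)}+o(x^{2n-4})$. QED

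Let $V,\tilde V$ be independent with density $1-|x|$ on $[-1,1]$. For $F\in C^2$, we have $F(x+b)-2F(x)+F(x-b)=b^2EF''(x+bV)$. Applying this twice to the even function $\ell$ yields

$$2D(b,\tilde b)=b^2\tilde b^2\,E\,\ell^{(4)}(bV+\tilde b\tilde V).$$

By Lemma A1 and Jensen's inequality, for small $b$ and $\tilde b$,

$$\varsigma D(b,\tilde b)\ge c\,b^2\tilde b^2(b^2+\tilde b^2)^{n-2}\ge c|b\tilde b|^n .$$

Together with (A.2), this proves (2.2).

### A.3 Infinitely Divisible Errors

Let $\nu$ be the Lévy measure and $\Sigma$ the covariance of the Gaussian part. The Lévy-Khintchine formula gives, for all $b,\tilde b$,

$$D(b,\tilde b)=4\int(1-\cos b'v)(1-\cos\tilde b'v)\,\nu(dv).\tag{A.3}$$

Let $\mu$ be the restriction of $\nu$ to $\{1/R\le|v|\le R\}$. The quadratic forms that vanish $\mu$-a.e. constitute a finite-dimensional space, which decreases with $R$. Choose $R$ so large that they all vanish $\nu$-a.e. The support of $\mu$ then spans $\mathbb R^m$, because $b'u$ is Gaussian when $(b'v)^2=0$ $\nu$-a.e. Since $1-\cos x\ge x^2/4$ for $|x|\le1$, (A.2) and (A.3) give (2.2) with $n=2$.

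If $\Delta=0$, then $(b_j'v)(\tilde b_j'v)=0$ $\nu$-a.e. for every $j$. The joint characteristic function of $(X,\tilde X)$ at $(\lambda,\tilde\lambda)$, divided by the product of its marginals, equals $\exp(-\lambda\tilde\lambda\sum_jb_j'\Sigma\tilde b_j)$. This ratio is one at $(1,1)$, and hence everywhere. So $X$ and $\tilde X$ are independent.

### A.4 Heavy Tails and Leptokurtic Shocks

It remains to treat case (a) with $Eu^4=\infty$, and case (b). After relabeling the shocks and multiplying $\eta$ by a constant, we may take the $u_j$ to be independent scalars whose laws belong to a finite family. Call $j$ *heavy* if $Eu_j^4=\infty$, and *light* otherwise. A light shock has a positive fourth cumulant.

Below, $o(\cdot)$ refers to $\eta\to0$. It is uniform in $j$, in the coefficients, and in $|\lambda|,|\tilde\lambda|\le1$. Set

$$w_j=\langle b_ju_j\rangle,\qquad\tilde w_j=\langle\tilde b_ju_j\rangle,\qquad P_j=Ew_j^2\tilde w_j^2,\qquad P=\sum_jP_j\le\eta.$$

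Since $P_j\ge cb_j^2\tilde b_j^2$, it is enough to prove $\Delta\ge cP$. We may assume that $P>0$ and $\Delta\le P$. Indices with $b_j\tilde b_j=0$ contribute nothing to the expansions below.

Powers of $w_j$ and $\tilde w_j$ are nondecreasing functions of $|u_j|$. We repeatedly use Chebyshev's association inequality $EF\,EG\le E(FG)$ for such functions.

*Step 1: A bound for heavy shocks.* We claim that, for heavy $j$,

$$Ew_j^2\,E\tilde w_j^2=o(P_j).\tag{A.4}$$

If $Eu_j^2<\infty$, the left side is at most $Cb_j^2\tilde b_j^2$, whereas $P_j/(b_j\tilde b_j)^2\to\infty$ by monotone convergence.

If $Eu_j^2=\infty$, fix $R$. The association inequality, applied conditionally on $|u_j|>R$, gives

$$P_j\ge\frac{E[w_j^2;|u_j|>R]\ E[\tilde w_j^2;|u_j|>R]}{\Pr(|u_j|>R)}.$$

Also $E[w_j^2;|u_j|\le R]\le b_j^2R^2=o(Ew_j^2)$, and the same holds for $\tilde w_j$. The lower limit of $P_j/(Ew_j^2E\tilde w_j^2)$ is therefore at least $1/\Pr(|u_j|>R)$. Letting $R\to\infty$ proves (A.4).

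*Step 2: Expansion of the joint characteristic function.* Define

$$d_j(\lambda,\tilde\lambda)=\frac{Cov(e^{i\lambda b_ju_j},e^{i\tilde\lambda\tilde b_ju_j})}{Ee^{i\lambda b_ju_j}\,Ee^{i\tilde\lambda\tilde b_ju_j}},\qquad S=\sum_j\log(1+d_j).$$

We have $|d_j|\le CEw_j\tilde w_j$, so $\sum|d_j|\le C\eta$ and $\sum|d_j|^2\le CP$. By independence,

$$Cov(e^{i\lambda X},e^{i\tilde\lambda\tilde X})=Ee^{i\lambda X}\,Ee^{i\tilde\lambda\tilde X}\,(e^S-1).\tag{A.5}$$

The bound $|e^{i\lambda x}-1-i\lambda\sin x|\le C\langle x\rangle^2$ and the association inequality give

$$d_j=-\lambda\tilde\lambda\,Cov(\sin b_ju_j,\sin\tilde b_ju_j)+O\big(Ew_j^2\tilde w_j+Ew_j\tilde w_j^2\big).\tag{A.6}$$

By the Cauchy-Schwarz inequality, $\sum_jEw_j^2\tilde w_j\le(P\sum_jEw_j^2)^{1/2}\le\sqrt{\eta P}$, and the other remainder is bounded in the same way. Thus $S=-\lambda\tilde\lambda s_0+o(\sqrt P)$, where $s_0$ does not depend on $(\lambda,\tilde\lambda)$.

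At $(1,1)$, the left side of (A.5) is at most $4\Delta\le4P$ in modulus, so $S(1,1)=O(P)$. It follows that $s_0=o(\sqrt P)$, and then that $S=o(\sqrt P)$ on the whole square. Consequently,

$$e^S-1=\sum_j\big(d_j-\tfrac12d_j^2\big)+o(P).\tag{A.7}$$

*Step 3: Choice of the test functions.* Let $q=1-\operatorname{sinc}$. Then $q(0)=q'(0)=0$, $q''(0)=1/3$ and $c\langle x\rangle^2\le q(x)\le C\langle x\rangle^2$. Put

$$g=q-\gamma\sin,\qquad\gamma=Eq'(X)/E\cos X=O(\eta),$$

so that $Eg'(X)=0$. Let $G_j(x)=Eg(X-b_ju_j+x)$. Define $\tilde g$ and $\tilde G_j$ from $\tilde X$ in the same way.

We can write $g(x)=\int e^{i\lambda x}\pi(d\lambda)$, where $\pi$ is a complex measure on $[-1,1]$ with total variation at most 3. Let $\tilde\pi$ correspond to $\tilde g$. Integrating (A.5) against $\pi\otimes\tilde\pi$ and using (A.7), we obtain

$$Cov(g(X),\tilde g(\tilde X))=\sum_j\big(M_j-\tfrac12R_j\big)+o(P),\tag{A.8}$$

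where

$$M_j=Cov\big(G_j(b_ju_j),\tilde G_j(\tilde b_ju_j)\big),\qquad R_j=\iint Ee^{i\lambda X}Ee^{i\tilde\lambda\tilde X}\,d_j^2\ d\pi\,d\tilde\pi .$$

All derivatives of $q$ are bounded, and $E\langle X-b_ju_j\rangle\le\eta$. Hence $G_j-q$ and its first two derivatives are uniformly $O(\eta)$. Furthermore, $EG_j'(b_ju_j)=Eg'(X)=0$, which gives $|G_j'(0)|\le CEw_j$.

*Step 4: Heavy terms.* Write $G_j(x)=G_j(0)+G_j'(0)\sin x+Q_j(x)$. The function $Q_j-q$ vanishes at zero with its first derivative. Both this function and its second derivative are uniformly $O(\eta)$. Therefore $c\langle x\rangle^2\le Q_j(x)\le C\langle x\rangle^2$ for small $\eta$. The same decomposition holds for $\tilde G_j$. Expanding the covariance gives

$$M_j\ge cP_j-C\big[Ew_j^2\,E\tilde w_j^2+Ew_j\,Ew_j\tilde w_j^2+E\tilde w_j\,Ew_j^2\tilde w_j+Ew_j\,E\tilde w_j\,Ew_j\tilde w_j\big].$$

By the Cauchy-Schwarz inequality, the two middle terms are at most $(P_j\,Ew_j^2E\tilde w_j^2)^{1/2}$, and the last is at most $Ew_j^2E\tilde w_j^2$. Similarly, $|R_j|\le CEw_j^2E\tilde w_j^2$. All of these are $o(P_j)$ by (A.4). Hence $M_j-R_j/2\ge cP_j$.

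*Step 5: Light terms.* Let $\sigma^2$ and $\kappa_4>0$ be the variance and fourth cumulant of $u_j$. We have $G_j''(x)=1/3+O(\eta+\langle x\rangle)$. The equation $EG_j'(b_ju_j)=0$ then gives $G_j'(0)=-b_jEu_j/3+o(|b_j|)$. By Taylor's formula and dominated convergence,

$$b_j^{-2}\big[G_j(b_ju_j)-G_j(0)\big]=\tfrac16\big(u_j^2-2u_jEu_j\big)+o(1)\quad\text{in }L^2 .$$

Thus $M_j=b_j^2\tilde b_j^2[(\kappa_4+2\sigma^4)/36+o(1)]$.

By (A.6), $d_j=b_j\tilde b_j[-\lambda\tilde\lambda\sigma^2+o(1)]$. Since $\int\lambda^2d\pi=-g''(0)=-1/3$, we get $R_j=b_j^2\tilde b_j^2[\sigma^4/9+o(1)]$. As $P_j\le b_j^2\tilde b_j^2Eu_j^4$,

$$M_j-\tfrac12R_j=b_j^2\tilde b_j^2\,[\kappa_4/36+o(1)]\ge cP_j .$$

Steps 4 and 5 show that (A.8) is at least $cP$. Its left side is at most $C\Delta$, because $g$ and $\tilde g$ are combinations of a constant, sine and sinc with bounded coefficients. This proves (2.2) with $n=2$. QED

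## Appendix B: Asymptotic Behavior of the Test Statistic

### B.1 Uniform Bounds

**Lemma B1:** For $0\le h\le H$, let $\mathcal E_T(\theta)=\sqrt T[\hat\Gamma(h;\theta)-\Gamma(h;\theta)]$. Under Assumption 2, for any sequence $\omega\le1$, any $\theta_0\in\Theta$ and $0<\kappa\le1/2$,

$$\sup_\Theta\|\mathcal E_T(\theta)\|=O_p(\log T),\qquad\sup_{|\theta-\theta_0|\le T^{-\kappa}}\|\mathcal E_T(\theta)-\mathcal E_T(\theta_0)\|=O_p(T^{-\kappa\delta/2}\log T).$$

*Proof:* Let $F_t(\theta)$ be an entry of $x_t$ or of $x_tx_{t-h}'$. It is a bounded Lipschitz function of two residuals, uniformly in $\omega$. The residuals are finite combinations of the $Y_{t-i}$ with coefficients that are Lipschitz in $\theta$. Hence

$$|F_t(\theta)-F_t(\theta')|\le C|\theta-\theta'|^\delta\sum_{|i|\le p+H}|Y_{t-i}|^\delta.\tag{B.1}$$

Replace $\theta$ by its nearest point in a grid of mesh $T^{-2/\delta}$ that contains $\theta_0$. Truncate the moving average for $Y_t$ at $|j|\le C\log T$, with $C$ large. The resulting change in $F_t$, maximized over $\theta$, has expectation $O(T^{-2})$.

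The truncated sequence splits into $O(\log T)$ subsequences of i.i.d. terms. Apply Bernstein's inequality to each, with a union bound over the polynomially many grid points. For bounded summands with variance at most $\tau^2$, the centered sum divided by $\sqrt T$ is then uniformly $O_p(\tau\log T+T^{-1/2}\log^2T)$.

Take $\tau=1$ for $F_t(\theta)$. For $F_t(\theta)-F_t(\theta_0)$, (B.1) allows $\tau^2=CT^{-\kappa\delta}$. Finally, $\hat\Gamma$ is a sample mean of products minus a product of sample means, up to $O(1/T)$. By (B.1), the population means vary by $O(T^{-\kappa\delta})$ on the ball. Both bounds follow. QED

### B.2 Proof of Proposition 3

i) As $\omega\to0$, the functions

$$\omega^{-1}\sin\omega x,\qquad2\omega^{-2}(1-\cos\omega x),\qquad60\,\omega^{-4}(2+\cos\omega x-3\operatorname{sinc}\omega x)$$

converge locally uniformly to $x$, $x^2$ and $x^4$. By Assumption 3 ii), these powers of the coordinates of $u$ have a nonsingular covariance matrix conditionally on a sufficiently large ball. A variance is at least the conditional variance times the probability of the conditioning event. So, for small $\omega$, the smallest eigenvalue of $\Gamma(0;\theta_0)$ is at least $c\omega^8$, and

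$$W=\Gamma(0;\theta_0)^{-1/2}\quad\text{satisfies}\quad\|W\|\le C\omega^{-4}=T^{o(1)}.$$

The vectors $z_t=W[a(\omega u_t)-Ea(\omega u)]$ are i.i.d., have identity covariance, and are bounded by $T^{o(1)}$. The stacked products $(vec\,z_tz_{t-h}')_{1\le h\le H}$ are $H$-dependent martingale differences. They also have identity covariance and are bounded by $T^{o(1)}$. In both cases, the sample second moments converge to the identity by Chebyshev's inequality, and $\bar z=O_p(T^{-1/2})$. The central limit theorem for martingale arrays gives

$$Z_T=\sqrt T\,\big(vec\,W\hat\Gamma(h;\theta_0)W\big)_{1\le h\le H}\stackrel d\to N(0,I_{K^2H}).$$

Since $W\hat\Gamma(0;\theta_0)W\stackrel p\to I$, we have $\xi_T(\theta_0)=|Z_T|^2+o_p(1)$.

If $u$ is scalar and takes at most four values, standardize on the range of $\Gamma(0;\theta_0)$ instead. The standardized variables are then uniformly bounded. Along any subsequence with constant rank $k\le3$, the same argument gives the limit $\chi^2(k^2H)$. This preserves the level and consistency statements of Corollary 2.

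ii) The eigenvalues of $\hat\Gamma(0;\theta)$ are at most $K$, and its range contains the rows and columns of $\hat\Gamma(h;\theta)$. Thus $\xi_T(\theta)\ge TK^{-2}\sum_h\|\hat\Gamma(h;\theta)\|^2$. By (3.1) and Lemma B1, uniformly on $\Theta$,

$$\xi_T(\theta)^{1/2}\ge c\sqrt T\,\omega^{2n}\,\Xi(\theta)-O_p(\log T).\tag{B.2}$$

The continuous function $\Xi$ is bounded away from zero on $\Theta_1$, which proves the claim. QED

### B.3 Proof of Proposition 4

*Localization.* Let $d=\theta-\theta_0$, $\dot\Phi=\Phi-\Phi_0$ and $\dot\Psi=\Psi-\Psi_0$. Then $A_0(\theta)=1+O(|d|^2)$ and $A_{\pm h}(\theta)=\dot A_{\pm h}+O(|d|^2)$. Here $\dot A_h$ and $\dot A_{-h}$ are the coefficients of $z^h$ in $\dot\Phi/\Phi_0$ and $\dot\Psi/\Psi_0$, respectively.

The linear map $d\mapsto(\dot A_h,\dot A_{-h})_{1\le h\le H}$ is injective. Keeping only the terms of $\Xi$ that involve $A_0$ gives $\Xi(\theta)\ge c|d|^n$ near $\theta_0$. By Proposition 2 and compactness, this extends to $\Theta$. Then (B.2) shows that $\xi_T$ diverges uniformly outside $\mathcal B_T=\{|d|\le T^{-1/(3n)}\}$.

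Put $\rho(\theta)=(vec\,W\Gamma(h;\theta)W)_{1\le h\le H}$. Lemma B1, (B.1) and $\|W\|=T^{o(1)}$ imply that, uniformly on $\mathcal B_T$, $W\hat\Gamma(0;\theta)W=I+o_p(1)$ and

$$\xi_T(\theta)^{1/2}=(1+o_p(1))\,\big|Z_T+\sqrt T\rho(\theta)+o_p(1)\big|.\tag{B.3}$$

*Case i).* Since $Eu^2<\infty$, $\Gamma(h;\theta)$ has second derivatives that are bounded uniformly in $\omega\le1$. The differential of its sine-sine entry at $\theta_0$ is

$$(\dot A_h+\dot A_{-h})\ \omega\,E\cos(\omega u)\ Cov(u,\sin\omega u).$$

The factor multiplying $\dot A_h+\dot A_{-h}$ is equivalent to $\omega^2Var(u)$ as $\omega\to0$.

Suppose that $\dot A_h+\dot A_{-h}=0$ for $1\le h\le H$. The polynomial $\dot\Phi\Psi_0+\dot\Psi\Phi_0$ then has degree at most $p\le H$ and is $O(z^{H+1})$, so it is zero. By coprimeness, $\Phi_0$ divides $\dot\Phi$. Since $\deg\Phi_0=r$ and $\dot\Phi(0)=0$, we get $\dot\Phi=0$, and then $\dot\Psi=0$.

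As $W\ge K^{-1/2}I$, the Jacobian $J_T$ of $\rho$ at $\theta_0$ therefore satisfies $|J_Td|\ge c\omega^2|d|$. The Taylor remainder is at most $T^{o(1)}|d|^2$, so $\rho(\theta)=J_Td+o(|J_Td|)$ uniformly on $\mathcal B_T$.

*Case ii).* Here $u_t(\theta)=u_t-d\sum_{j\ge1}\theta_0^{j-1}u_{t+j}$. Consider the joint characteristic function of $\omega u_t(\theta)$ and $\omega u_{t-h}(\theta)$ at $(\lambda,\tilde\lambda)\in[-1,1]^2$, divided by the product of its marginals. Its logarithm is

$$\omega^\beta|d|^\beta\left\{|\tilde\lambda\theta_0^{h-1}|^\beta+\frac{|\lambda|^\beta+|\tilde\lambda\theta_0^h|^\beta-|\lambda+\tilde\lambda\theta_0^h|^\beta}{1-|\theta_0|^\beta}\right\}+\omega^\beta\Big\{|\lambda|^\beta-|\lambda-d\tilde\lambda\theta_0^{h-1}|^\beta\Big\}.$$

The last expression in braces is bounded in modulus by $\min(|d|^\beta,|d|\,|\lambda|^{\beta-1})$. The function $|\lambda|^{\beta-1}$ is integrable for the Fourier measures of cosine, sine and sinc. The marginal characteristic functions change by $O(|d|^\beta)$. Hence

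$$\Gamma(h;\theta)=|d|^\beta\Lambda_h+O\big(|d|^{\min(1,2\beta)}\big),$$

where $\Lambda_h$ does not depend on $d$, or on its sign.

At $h=1$ and $\lambda=\tilde\lambda=1$, the first expression in braces is at least one, so $\|\Lambda_1\|\ge c\omega^\beta$. Consequently, $\rho(\theta)=|d|^\beta[\zeta_T+o(|\zeta_T|)]$ uniformly on $\mathcal B_T$, for a nonrandom vector $\zeta_T$ with $|\zeta_T|\ge c\omega^\beta$.

*The limit laws.* We finish with the cone argument of Chernoff (1954). Let $\mathcal C_T$ be the range of $J_T$ in case i), and the half-line generated by $\zeta_T$ in case ii). By (B.3), $\sqrt T\rho(\hat\theta_T)=O_p(1)$. This gives the stated rates, and shows that $\sqrt T\rho(\hat\theta_T)$ lies within $o_p(1)$ of $\mathcal C_T$.

Conversely, since $\theta_0$ is interior, each bounded part of $\mathcal C_T$ is approximated uniformly by points $\sqrt T\rho(\theta)$ with $\theta\in\mathcal B_T$. Therefore

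$$\hat\xi_T=\operatorname{dist}(-Z_T,\mathcal C_T)^2+o_p(1).$$

The cones $\mathcal C_T$ are nonrandom, and every subsequence has a further subsequence along which they converge. The squared distance from a standard normal vector in $\mathbb R^{9H}$ to a subspace of dimension $p$ has the law $\chi^2(9H-p)$. Its squared distance to a half-line has the equal-weight mixture of $\chi^2(9H-1)$ and $\chi^2(9H)$ as its law. Neither law depends on the subsequence. QED
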